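# Linear Bandits under Arbitrary Noise: A Calibrated Voting Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic linear bandit returns a linear function of the chosen action plus noise. Existing regret bounds need the noise to have a moment or to be symmetric, and they depend on its law only through a scale and a tail index. We study i.i.d. noise whose law $F$ is arbitrary and unknown. We propose CVE, an efficient algorithm that turns rewards into binary votes and calibrates their averages against a reference action. In dimension $d$ and over $T$ rounds, its regret is $\tilde O(\sigma d\sqrt T+d)$ for every $F$, where $\sigma$ is the interquartile range.

CVE also adapts to the shape of $F$. For every log-concave density, and every density given by a formula in $\exp$, $\log$ and arithmetic, its regret is at most
$$1+\sum_{t\le T}\min\{1,\sqrt d\,\omega_{\rm H}(d/t)\}$$
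up to logarithmic factors, where $\omega_{\rm H}$ is the Hellinger modulus of $F$. We prove a matching lower bound that holds for every $F$, even if the learner knows it. In particular, the minimax regret is $\tilde\Theta(d^{3/2})$ under uniform, exponential or Pareto noise, including Pareto noise with infinite mean. We also give an extension to changing action sets.

## 1 Introduction

Linear bandits model repeated decisions among many actions described by a few features, as in recommendation, pricing and routing. Under sub-Gaussian noise the optimal regret is $\tilde\Theta(d\sqrt T)$ [1]. Revenues and delays, however, are often skewed, bounded on one side and heavy-tailed on the other.

Two approaches address heavy tails. The first assumes a finite moment of order $1+\epsilon$ and obtains regret of order $T^{1/(1+\epsilon)}$ [2, 3, 4]. The second replaces rewards by a mean of medians [5]. It needs no moment, but it assumes symmetric noise, a limitation noted in [3, 6].

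If the noise is i.i.d. with a known tail bound, an intercept can absorb the bias of a median. That repair still needs the tail bound, and it can be far from optimal. Under Pareto noise, for instance, the smallest rewards locate an action much more precisely than the median does. The learner does not know which part of the noise is informative. To our knowledge, no existing algorithm (i) works without moments or symmetry, (ii) needs no parameter of the noise, and (iii) has the best regret possible for the noise it faces. The benchmark in (iii) was also undetermined.

**Contributions.** We settle the following question up to logarithmic factors, for a broad class of laws. *What is the optimal regret of a linear bandit under a given noise law, and can it be attained without knowing the law?*

**Algorithm design.** Our estimator resembles the calibrated mean-of-medians estimator that Ghaffari et al. [7] introduced for corrupted cascading bandits. The median of a block of clicks is a binary vote, and its expectation is a known function of the click rate. They remove the bias caused by asymmetry by averaging the votes and inverting this link function.

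In our problem both the link and the right vote are unknown. We use one vote for each interval $I$, recording whether a reward lies in $I$. Sliding $I$ across the rewards of a reference action traces out the whole link of that vote. We then invert all the links at once. Combining this estimator with elimination gives Calibrated Vote Elimination (CVE), presented in Section 3.

**Theoretical guarantees.** Section 4 gives an upper bound for every law (Theorem 1) and a lower bound for every law (Theorem 2). They match for a class of laws that we call tame (Theorem 3).

The main difficulty is the dependence on $d$. For non-smooth noise the usual coordinate-by-coordinate lower bound is loose, and shifts of the noise can have infinite Kullback–Leibler divergence. We instead compare the bandit with a process that makes a small number of exact linear queries.

Repeated pulls are impossible when action sets change. For that setting, Theorem 4 gives an exponential-time algorithm that is optimal up to logarithms for all log-concave laws.

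**Examples.** Section 5 evaluates the bounds on standard laws. We report no experiments.

### 1.1 Related Work

**Table 1.** Linear bandit guarantees, omitting logarithms. The first three rows also allow the noise law to vary with the action, which ours does not.

| Method | Noise | Needs to know | Regret | Optimal for each tame law |
|---|---|---|---|---|
| [1] | sub-Gaussian | scale | $d\sqrt T$ | no |
| [2, 3] | $(1+\epsilon)$-th moment | moment parameters | $dT^{1/(1+\epsilon)}$ | no |
| [4] | $(1+\epsilon)$-th moment | moment parameters | $d^{\frac{1+3\epsilon}{2+2\epsilon}}T^{1/(1+\epsilon)}$ | no |
| [5] | symmetric, polynomial tail | tail bound | $d\sqrt T$ | no |
| CVE | any law | nothing | $\Psi_d(\omega)\lesssim\sigma d\sqrt T+d$ | yes |

**Bandits with unknown noise.** Some linear bandit algorithms adapt to an unknown variance or sub-Gaussian scale [8, 9]. For unstructured arms, subsampling is asymptotically optimal in several exponential families without knowing the family [10]. The decision-estimation coefficient [11] also measures information by Hellinger distance, but its general bounds leave a gap that depends on the size of the model class.

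**Adaptive location estimation.** Asymptotic adaptation to an unknown smooth density is classical [12, 13]. Finite-sample results include [14, 15, 16]. The closest work is by Compton and Valiant [17], who attain the Hellinger modulus [18] for symmetric log-concave mixtures by comparing counts in reflected intervals. Our calibration step is a two-sample form of their test, inverted in the manner of Hodges and Lehmann [19]. These works do not consider regret. Our elimination scheme follows [20] and uses volumetric spanners [21, 22].

## 2 Problem Setting

### 2.1 Linear Bandits

Let $B$ be the Euclidean unit ball of $\mathbb R^d$. The learner knows the horizon $T$ and a set $\mathcal X\subset B$ of $K$ actions. The parameter $\theta\in B$ is unknown. In round $t$ the learner plays $x_t\in\mathcal X$ and observes $y_t=\langle x_t,\theta\rangle+\eta_t$. The *gap* of an action $x$ is $\max_{x'\in\mathcal X}\langle x'-x,\theta\rangle$, and
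$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\max_{x\in\mathcal X}\langle x-x_t,\theta\rangle .$$
An infinite compact action set can be replaced by a finite $1/T$-net at an additive cost of $1$. Throughout, $\Lambda=\log(eT)$, and $c,C$ denote positive absolute constants.

### 2.2 Noise Model

The $\eta_t$ are i.i.d. from an unknown law $F$ on $\mathbb R$. Write $F_\Delta$ for the law of $\eta_t+\Delta$. For laws $P,Q$, define
$$D(P,Q)=\sup_{I\text{ interval}}\big|\sqrt{P(I)}-\sqrt{Q(I)}\big|,\qquad H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2 .$$
Let $D_{\rm th}$ be $D$ with the supremum restricted to half-lines. Then $D_{\rm th}\le D\le H$. All three satisfy the triangle inequality and are invariant under a common shift. Their moduli are
$$\omega(h)=\sup\{|\Delta|:D(F,F_\Delta)^2\le h\},\qquad \omega_{\rm th}(h)=\sup\{|\Delta|:D_{\rm th}(F,F_\Delta)^2\le h\},$$
$$\omega_{\rm H}(h)=\sup\{s\ge0:H(F,F_\Delta)^2\le h\text{ for all }|\Delta|\le s\}.$$
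They are nondecreasing and satisfy $\omega_{\rm H}\le\omega\le\omega_{\rm th}$. Also $\omega(h)=\infty$ for $h\ge1$, and $\omega_{\rm H}(h)=\infty$ for $h\ge2$.

For a nondecreasing function $w$, put
$$\Psi_b(w)=1+\sum_{t=1}^T\min\{1,\sqrt b\,w(d/t)\}.$$
Grouping the rounds according to $\lfloor t/\lceil M\rceil\rfloor$ shows that, for $M\ge1$,
$$\Psi_b\big(w(M\,\cdot)\big)\le\lceil M\rceil\,\Psi_b(w).\tag{1}$$

**Definition.** $F$ is *$k$-tame* if it has a density $f$ with at most $k$ monotone pieces, and $\{x:f(x-\Delta)<\lambda f(x)\}$ is a union of at most $k$ intervals for all $\Delta\in\mathbb R$ and $\lambda\in(0,1)$.

Log-concave densities are $2$-tame, because they are unimodal and have monotone likelihood ratios. Any family of densities defined by a finite formula in arithmetic operations, $\exp$, $\log$ and case distinctions is $k$-tame, with $k$ depending only on the formula. This follows from the o-minimality of the real exponential field [23]. Examples include the Cauchy, Student, Pareto, Lévy, log-normal, Gamma, Beta and Weibull laws, and finite mixtures of them.

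## 3 The CVE Algorithm

We first describe how two actions are compared, and then how the comparisons drive elimination. Set
$$\rho_m=2\sqrt{\log(32T^4)/m},\qquad b=\min\{3d,\,2\log(2KT^2)\}.$$

**Algorithm 1: Calibrate.** The input is rewards $Y_1,\dots,Y_m$ of an action and rewards $Y'_1,\dots,Y'_m$ of a reference action.

1. For each interval $I$, the mean vote is $\hat v_I=\frac1m\#\{j:Y_j\in I\}$.
2. Its empirical link is $\hat q_I(\Delta)=\frac1m\#\{j:Y'_j+\Delta\in I\}$.
3. Let $S=\{\Delta:|\sqrt{\hat v_I}-\sqrt{\hat q_I(\Delta)}|\le2\rho_m\text{ for all }I\}$.
4. If $S$ is nonempty and bounded, return the midpoint $\hat\Delta$ and half-length $w$ of its convex hull. Otherwise return $(0,\infty)$.

**Algorithm 2: CVE.** Start with $\mathcal X_1=\mathcal X$. For phases $\ell=1,2,\dots$, set $m=2^\ell$ and do the following until round $T$.

1. Pick $x^0\in\mathcal X_\ell$. Find $x^1,\dots,x^{3d}\in\mathcal X_\ell$ such that every $x\in\mathcal X_\ell$ satisfies $x-x^0=\sum_ia_i(x)(x^i-x^0)$ with $\|a(x)\|_2\le1$.
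2. For each $i$, play $x^i$ for $m$ rounds and $x^0$ for $m$ fresh rounds. Apply Calibrate to obtain $(\hat\Delta_i,w_i)$.
3. Set $\hat r(x)=\sum_ia_i(x)\hat\Delta_i$ and $W=\sqrt b\max_iw_i$.
4. Keep $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\hat r(x)\ge\max_{\mathcal X_\ell}\hat r-2W\}$.

**The calibrated vote estimator.** A shift belongs to $S$ only if it explains every mean vote. The most informative interval therefore controls the width of $S$, and the algorithm never has to identify that interval. Square roots put rare and frequent votes on the same scale. The width $w$ is computed from the data, so elimination needs no knowledge of $F$.

**Computation.** Membership in $S$ depends only on the ordering of the numbers $Y_j$ and $Y'_j+\Delta$. This ordering changes at no more than $m^2$ values of $\Delta$.

Step 1 of CVE asks for a volumetric spanner. Every finite set in $\mathbb R^d$ contains $3d$ vectors, with repetition allowed, that express each of its members with coefficient norm at most one. Local search finds them in polynomial time [22]. Thus CVE runs in time polynomial in $K$, $d$ and $T$.

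## 4 Theoretical Analysis

**Theorem 1 (Regret of CVE).** *For every law $F$, action set and parameter,*
$$\mathrm{Reg}(T)\le C\Lambda\,\Psi_b(\omega).$$
*If some interval of length $\sigma$ has $F$-mass at least $\gamma>0$, then also*
$$\mathrm{Reg}(T)\le C\big(\sigma\gamma^{-1}\sqrt{bdT\Lambda}+\gamma^{-2}d\Lambda\big).$$

Taking $\gamma=1/2$ gives $O(\sigma d\sqrt{T\Lambda}+d\Lambda)$ for every law, with $\sigma$ the interquartile range.

*Proof sketch.* The first lemma shows that calibration is accurate. It also shows that the error is symmetric even when the noise is not.

**Lemma 1.** *Let $m\le T$, $Y_j=a+\Delta^*+\eta_j$ and $Y'_j=a+\eta'_j$, with all noises i.i.d. from $F$. There is an event $\mathcal E$ of probability at least $1-2T^{-2}$ on which*
$$|\hat\Delta-\Delta^*|\le w\le\omega(16\rho_m^2).$$
*Moreover, $\xi=(\hat\Delta-\Delta^*)\mathbf 1\{\mathcal E,\ w<\infty\}$ has the same law as $-\xi$.*

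The spanner transfers this accuracy to all remaining actions, at the cost of a factor $\sqrt b$.

**Lemma 2.** *With probability at least $1-2/T$, every completed phase keeps the optimal actions, and every action it keeps has gap at most $4\sqrt b\,\omega(16\rho_m^2)$.*

Summing over phases gives the first bound. The second follows from part (a) of the next lemma.

**Lemma 3.**

*(a) If an interval of length $\sigma$ has mass at least $\gamma$, then $\omega_{\rm th}(h)\le4\sigma\sqrt h/\gamma$ for $h<\gamma^2/16$.*

*(b) If $F$ is $k$-tame and $0<h\le1$, then $\omega(h)\le\omega_{\rm H}(8k^3h\log(e/h))$.*

*(c) If $F$ has a log-concave density, then (b) holds with $k=2$ and with $\omega_{\rm th}$ in place of $\omega$.*

Appendices A and B give the full proofs.

**Theorem 2 (Lower bound).** *Let $\mathcal X=B$. For every law $F$, all $d,T\ge1$ and every learner, even one that knows $F$,*
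$$\sup_{\theta\in B}\mathrm{Reg}(T)\ge c\,\Lambda^{-5/2}\,\Psi_d(\omega_{\rm H}).$$

*Proof sketch.* Draw $\theta$ from a sphere of radius $R$. An oracle occasionally reveals $\langle x_t,\theta\rangle$ exactly. It predicts the other rewards using the projection of $\theta$ onto the revealed actions.

The oracle reveals whenever its prediction is wrong by more than $s$, which can happen only $R^2/s^2$ times. It also reveals when the noise lands at a point with a large likelihood ratio. Every other round is close to a round that carries no new information. So the bandit is close in divergence to a process with few exact queries, and such a process cannot find the direction of $\theta$. Appendix C gives the full proof.

**Theorem 3 (Optimality for each law).** *Let $F$ be $k$-tame. Let $\mathrm{Reg}^*_F$ be the minimax regret over action sets and parameters for a learner that knows $F$. Then*
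$$c\Lambda^{-5/2}\Psi_d(\omega_{\rm H})\le\mathrm{Reg}^*_F\le\sup_{\mathcal X,\theta}\mathrm{Reg}_{\rm CVE}(T)\le Ck^3\Lambda^2\,\Psi_d(\omega_{\rm H}).$$

*Proof.* Lemma 3(b) gives $\omega(h)\le\omega_{\rm H}(8k^3\Lambda h)$ for $1/T\le h\le1$. For $h>1$ the right side is infinite. By (1), $\Psi_d(\omega)\le Ck^3\Lambda\Psi_d(\omega_{\rm H})$. Now apply Theorem 1 with $b\le3d$, and Theorem 2. ∎

**Theorem 4 (Changing action sets).** *Suppose round $t$ has its own finite action set $\mathcal A_t\subset B$, fixed in advance and revealed in that round. The algorithm SupCVE of Appendix D needs no knowledge of $F$. For every $F$, its regret against the best action of each round is at most $C\Lambda^{7/2}\Psi_d(\omega_{\rm th})$. For log-concave densities this is at most $C\Lambda^{9/2}\Psi_d(\omega_{\rm H})$.*

**Discussion.** We compare with earlier guarantees in two regimes.

(i) **Smooth noise.** For a tame law with finite Fisher information $\mathcal I$, the optimal regret is $\tilde\Theta(d\sqrt{T/\mathcal I})$ for large $T$ (Section 5). Thus $1/\mathcal I$ replaces the variance. It is never larger than the variance, and it can be finite when no mean exists. This does not contradict the $T^{1/(1+\epsilon)}$ lower bounds of [2, 4], whose noise law changes with the action.

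(ii) **Non-smooth noise.** A sufficiently sharp edge in the density makes the regret polynomially smaller than $\sqrt T$, and it changes the exponent of $d$. Under Pareto noise with infinite mean, none of the earlier guarantees in Table 1 applies. The regret of CVE there is polylogarithmic in $T$.

## 5 Evaluation on Standard Noise Laws

In this section constants may depend on $F$. Say that $F$ has *exponent* $\beta$ if both $\omega_{\rm H}(h)$ and $\omega_{\rm th}(h)$ are of order $h^{1/\beta}$ as $h\to0$. Theorems 1, 2 and 4 then determine the minimax regret, for both fixed and changing action sets. Up to logarithms it is
$$\sum_{t\le T}\min\{1,d^{1/2}(d/t)^{1/\beta}\}.$$

**Table 2.** Minimax regret for $T\ge d^2$, up to logarithms.

| Noise | Exponent | Regret |
|---|---|---|
| Gaussian, Cauchy, Student, log-normal, Lévy | $2$ | $d\sqrt T$ |
| Gamma with shape $\beta\in(1,2)$ | $\beta$ | $d^{1/2+1/\beta}T^{1-1/\beta}$ |
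| Uniform, exponential, Pareto with any tail index | $1$ | $d^{3/2}$ |
| Gamma with shape $\beta\in(0,1)$ | $\beta$ | $d^{1+\beta/2}$ |

To verify the exponents, write $g=\sqrt f$.

**Finite Fisher information.** If $g$ is absolutely continuous and $\mathcal I=4\int g'^2<\infty$, then $H(F,F_\Delta)\sim|\Delta|\sqrt{\mathcal I}/2$ as $\Delta\to0$. Hence $\omega_{\rm H}(h)\sim2\sqrt{h/\mathcal I}$. Lemma 3(a) bounds $\omega_{\rm th}$.

**Laws with an edge.** Each remaining law has a left endpoint $a$ with $F([a,a+\Delta))\gtrsim\min\{1,\Delta\}^\beta$. The half-line $(-\infty,a+\Delta)$ has no $F_\Delta$-mass, so $\omega_{\rm th}(h)\lesssim h^{1/\beta}$ for small $h$.

For the other direction, a bounded unimodal density satisfies
$$H(F,F_\Delta)^2\le\|f-f(\cdot-\Delta)\|_1\le2\|f\|_\infty|\Delta|.$$
For a Gamma law and $0<\Delta\le1$, splitting the integral at $2\Delta$ gives
$$H(F,F_\Delta)^2\le2F([0,2\Delta])+\Delta^2\int_\Delta^\infty g'^2\lesssim\Delta^\beta .$$

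## 6 Conclusion

Calibrating votes against a measured link removes the need for moments, symmetry and noise parameters in linear bandits with i.i.d. noise. For every tame law we determined the minimax regret up to logarithms, and showed that not knowing the law costs only logarithmic factors.

We do not claim that the bounds match for every law, and we have not optimized the logarithms. For changing action sets, it remains open to obtain polynomial running time, to allow adaptively chosen sets, and to reach optimality for all tame laws.

## Appendix A. Proof of Lemmas 1, 2 and 3

We use the Vapnik–Chervonenkis relative deviation inequalities [24, Theorem 5.1]. Let $\hat F$ be the empirical law of $m$ i.i.d. draws from $F$, and let a class of sets have shatter coefficient $\mathbb S$. Then each of
$$\sup_I\frac{F(I)-\hat F(I)}{\sqrt{F(I)}}\qquad\text{and}\qquad\sup_I\frac{\hat F(I)-F(I)}{\sqrt{\hat F(I)}}$$
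exceeds $\rho$ with probability at most $4\mathbb S(2m)e^{-m\rho^2/4}$. For intervals, $\mathbb S(2m)\le4m^2$. Since $\sqrt u-\sqrt v\le(u-v)/\sqrt u$ for $u>v\ge0$, we obtain
$$\Pr\big(D(\hat F,F)>\rho\big)\le32m^2e^{-m\rho^2/4}.\tag{2}$$

**Proof of Lemma 1.** Let $\hat F,\hat F'$ be the empirical laws of the two noise samples. Let $\mathcal E$ be the event that both are within $\rho_m$ of $F$ in $D$. By (2), $\Pr(\mathcal E)\ge1-2T^{-2}$. Shift invariance gives
$$S-\Delta^*=\{u:D(\hat F,\hat F'_u)\le2\rho_m\}.\tag{3}$$
On $\mathcal E$ this set contains $0$, and each of its elements satisfies $D(F,F_u)\le4\rho_m$. This proves both inequalities.

Exchanging the two noise samples preserves their joint law, the event $\mathcal E$ and the width $w$. It negates the set (3), and so it negates $\xi$. ∎

**Proof of Lemma 2.** There are at most $T/4$ calls to Calibrate. With probability at least $1-1/T$, all of their events $\mathcal E$ hold.

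Condition on the history before a phase. The variables $\xi_1,\dots,\xi_{3d}$ of that phase use disjoint rounds, so they are independent and symmetric. Apply Hoeffding's inequality conditionally on their absolute values. For each $x\in\mathcal X_\ell$, with probability at least $1-1/(KT^2)$,
$$\Big|\sum_ia_i(x)\xi_i\Big|\le\sqrt{2\log(2KT^2)}\,\max_i|\xi_i|.$$
By Cauchy–Schwarz, the left side is also at most $\sqrt{3d}\max_i|\xi_i|$.

Take a union bound over actions and phases. With probability at least $1-2/T$, in every completed phase,
$$|\hat r(x)-\langle x-x^0,\theta\rangle|\le W\le\sqrt b\,\omega(16\rho_m^2)\quad\text{for all }x\in\mathcal X_\ell.$$
The first inequality is trivial if some $w_i$ is infinite. Hence an optimal action has $\hat r$ within $2W$ of the maximum and is kept. Every kept action has gap at most $4W$. ∎

**Proof of Lemma 3.** (a) Let $\Delta>0$. The given interval is covered by at most $2\max\{1,\sigma/\Delta\}$ half-open intervals of length $\Delta$. One of them, say $(x-\Delta,x]$, has mass at least $\frac\gamma2\min\{1,\Delta/\sigma\}$. This mass equals $F((-\infty,x])-F_\Delta((-\infty,x])$. Since $|\sqrt u-\sqrt v|\ge|u-v|/2$ on $[0,1]$,
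$$D_{\rm th}(F,F_\Delta)\ge\tfrac\gamma4\min\{1,\Delta/\sigma\}.$$
The claim follows.

(b) Suppose $\Delta>0$ and $D(F,F_\Delta)^2\le h$.

*Step 1 (from intervals to Hellinger distance).* This step is the reverse data-processing argument of [25, 26], also used in [17]. Let $(P,Q)$ be $(F,F_\Delta)$ in either order, with densities $p,q$. For $u\in(0,1)$, the set $A_u=\{\sqrt q<(1-u)\sqrt p\}$ is a union of at most $k$ disjoint intervals $I_j$. The reverse triangle inequality in $\mathbb R^k$ gives
$$u^2P(A_u)\le\big(\sqrt{P(A_u)}-\sqrt{Q(A_u)}\big)^2\le\sum_j\big(\sqrt{P(I_j)}-\sqrt{Q(I_j)}\big)^2\le kh.$$
Splitting the next integral at $u=\sqrt h$ yields
$$\int_{q<p}(\sqrt p-\sqrt q)^2=\int_0^12u\,P(A_u)\,du\le h+kh\log(1/h).$$
Adding the two orders, $H(F,F_\Delta)^2\le2kh\log(e/h)$.

*Step 2 (smaller shifts).* Let $0\le\Delta'\le\Delta$, $g=\sqrt f$ and $G(x)=|g(x+\Delta)-g(x)|$. The monotone pieces of $g$ have at most $k-1$ breakpoints. So for almost every $x$ there is $j\in\{0,\dots,k-1\}$ such that $g$ is monotone on $[x+j\Delta,x+(j+1)\Delta]$. For this $j$,
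$$|g(x+j\Delta+\Delta')-g(x+j\Delta)|\le G(x+j\Delta).$$
Telescoping from $x$ and from $x+\Delta'$ in steps of $\Delta$ gives
$$|g(x+\Delta')-g(x)|\le\sum_{i=0}^{k-1}\big[G(x+i\Delta)+G(x+\Delta'+i\Delta)\big].$$
Taking $L^2$ norms, $H(F,F_{\Delta'})\le2kH(F,F_\Delta)$. Together with Step 1, this shows $\Delta\le\omega_{\rm H}(8k^3h\log(e/h))$.

(c) For a log-concave density and $\Delta>0$, the ratio $f(x-\Delta)/f(x)$ is nondecreasing on $\{f>0\}$. For the order $(F,F_\Delta)$, the set $A_u$ is therefore an initial segment of the support of $F$. It differs from a half-line by a set that is null under both laws. The other order is the mirror image. So Step 1 uses only $D_{\rm th}$, and Step 2 is unchanged. ∎

## Appendix B. Proof of Theorem 1

Let $L=\log(32T^4)\le4\Lambda$ and $M=1536L$. Phase $\ell$ lasts $6d\,2^\ell$ rounds. A round $t$ in phase $\ell+1$ thus has $t\le24dm$ with $m=2^\ell$, and so
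$$16\rho_m^2=64L/m\le Md/t.$$
All gaps are at most $2$. On the event of Lemma 2, the gap in round $t$ is therefore at most $4\min\{1,\sqrt b\,\omega(Md/t)\}$. This also holds in phase 1, where $Md/t\ge1$. The failure event contributes at most $4$ to the expected regret. Hence
$$\mathrm{Reg}(T)\le4\,\Psi_b\big(\omega(M\,\cdot)\big),$$
and (1) gives the first claim.

For the second claim, bound the terms with $t\le16Md/\gamma^2$ by $1$. By Lemma 3(a), each later term is at most $4\sigma\gamma^{-1}\sqrt{bMd/t}$. Summing over $t$ completes the proof. ∎

## Appendix C. Proof of Theorem 2

Comparison with a simpler reference process is in the spirit of Yang and Barron [27]. Fix $t\le T$, put $h=d/t$, and take any finite $s$ with $0<s<\omega_{\rm H}(h)$. We will prove
$$\sup_\theta\mathrm{Reg}(T)\ge c\,\Lambda^{-3/2}\,t\min\{1,\sqrt d\,s\}.\tag{4}$$

This suffices. Let $s\uparrow\omega_{\rm H}(d/t)$, divide by $t$, and sum using $\sum_{t\le T}1/t\le\Lambda$. Terms with $\omega_{\rm H}(d/t)=0$ contribute nothing. The leading $1$ in $\Psi_d$ is covered by the first round, whose expected gap is $1$ when $\theta$ is uniform on the unit sphere.

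**Small dimension.** Suppose $d<160$. Let $R=\min\{1,s/2\}$, $\theta=\pm Re_1$ and $n=\lfloor1/(4h)\rfloor<t$. For any action, the two reward laws differ by a shift of at most $s$. Their Hellinger affinity is thus at least $1-h/2$.

By induction over rounds, the two laws of the first $n$ rounds have affinity at least $1-nh/2$. Their total variation distance is then at most $\sqrt{nh}\le1/2$. So each of the first $n+1$ rounds has expected gap at least $R/2$, averaged over the sign. This proves (4).

From now on $d\ge160$. Set
$$r=\lfloor d/16\rfloor\ge10,\qquad R=\min\Big\{1,\ s\sqrt{\tfrac r{40\Lambda}}\Big\},\qquad n=\Big\lfloor\frac r{520h\Lambda}\Big\rfloor<t,\qquad\kappa=\frac1{eT}.$$
Draw $\theta$ uniformly from the sphere of radius $R$.

**Step 1 (two processes).** We define two laws $\mathbb P,\mathbb Q$ for $\theta$, the learner's randomness, and $n$ rounds of rewards and binary flags. The learner sees only the rewards. Let $\theta_i$ be the projection of $\theta$ onto the span of the actions flagged before round $i$. Put
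$$u_i=\langle x_i,\theta-\theta_i\rangle,\qquad z_i=y_i-\langle x_i,\theta_i\rangle .$$
For $|u|\le s$, let $p_u,q_u$ be the densities of $F_u,F$ with respect to $F_u+F$, chosen jointly measurable, and let $N_u=\{p_u>4q_u\}$. For $|u|>s$, let $N_u=\mathbb R$.

- Under $\mathbb P$, $z_i\sim F_{u_i}$, and the round is flagged if $z_i\in N_{u_i}$. The rewards are those of the true bandit.
- Under $\mathbb Q$, the round is flagged independently with probability $\kappa$. If it is flagged, $z_i\sim F_{u_i}$. Otherwise $z_i\sim F$.

**Step 2 (divergence).** Condition on $\theta$ and the past. If $|u_i|>s$, the Kullback–Leibler divergence of round $i$ is $\log(1/\kappa)=\Lambda$.

Under $\mathbb P$ such a round is flagged, which adds $x_i$ to the span. The component of $x_i$ orthogonal to the old span has norm at most $1$ and inner product $u_i$ with $\theta$. Hence $\|\theta_{i+1}\|^2\ge\|\theta_i\|^2+s^2$. There are therefore at most $R^2/s^2$ such rounds.

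Now suppose $|u_i|\le s$, and drop the subscripts. The divergence of the round is at most
$$\Lambda\int_Np+\int_{N^c}p\log\frac pq+\log\frac1{1-\kappa}.$$
On $N$ we have $p\le4(\sqrt p-\sqrt q)^2$, so the first term is at most $4h\Lambda$. On $N^c$,
$$p\log\frac pq\le(p-q)+\frac{(p-q)^2}q\le(p-q)+9(\sqrt p-\sqrt q)^2 .$$
Since $\int_{N^c}(p-q)=-\int_N(p-q)\le0$, the second term is at most $9h$. The third is at most $2\kappa$. The chain rule gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le(R^2/s^2+13nh)\Lambda+2n\kappa\le r/20+1.\tag{5}$$

**Step 3 (few queries do not find $\theta$).** The first $n$ rewards and the learner's randomness determine
$$\hat x=\frac1{n+1}\sum_{i\le n+1}x_i\in B.$$
Let $E=\{\langle\hat x,\theta\rangle\ge R/2\}$.

The process $\mathbb Q$ can be simulated by querying $\langle x_i,\theta\rangle$ only in flagged rounds, because the earlier answers determine $\theta_i$. The probability of at least $r$ flags is at most $(n\kappa)^r\le e^{-r}$. Otherwise, adding $\hat x$ as a last query makes at most $r$ queries in all. On $E$, the projection of $\theta$ onto their span has squared norm at least $R^2/4\ge(4r/d)R^2$.

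Stop the simulation after $r$ queries, orthonormalize the queries, and pad them to exactly $r$. Given the answers so far, the remaining component of $\theta$ is uniform on a sphere in the orthogonal complement. By induction, the $r$ answers have the law of the first $r$ coordinates of $\theta$.

By [28, Lemma 2.2], the squared norm of these coordinates is at least $(\zeta r/d)R^2$ with probability at most $\exp(\frac r2(1-\zeta+\log\zeta))$, for $\zeta>1$. Taking $\zeta=4$ gives
$$\mathbb Q(E)\le e^{-r}+e^{-0.8r}\le e^{-r/2}.$$

**Step 4 (regret).** Data processing gives $\mathbb P(E)\log(1/\mathbb Q(E))\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2$. By (5),
$$\mathbb P(E)\le\frac1{10}+\frac4r\le\frac12 .$$
The first $n+1$ gaps sum to $(n+1)(R-\langle\hat x,\theta\rangle)$, and all gaps are nonnegative. So the regret averaged over $\theta$ is at least $(n+1)R/4$. Finally, $n+1\ge ct/\Lambda$ and $R\ge c\Lambda^{-1/2}\min\{1,\sqrt d\,s\}$. This proves (4). ∎

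## Appendix D. SupCVE: Extending CVE to Changing Action Sets

An action may now be available only once. We therefore vote on residuals, and calibrate blocks of different actions against each other. The layers are those of Auer [29], and the feature weights are those of [30]. Perceptron updates give short descriptions of blocks, as in the covering bounds of [31].

**Layers and blocks.** Write $\bar x=(x,1)\in\mathbb R^{d+1}$. Layer $\ell\ge1$ has parameters $m=2^\ell$ and $\rho=256\Lambda/\sqrt m$. It stores a set $J$ of rounds, initially empty, with $n=|J|$. It also stores weighted features $z_i$ and the matrix $V=T^{-2}I+\sum_{i\in J}z_iz_i^\top$. Its *blocks* are the following subsets of $J$.

- **Type 1.** Sets $\{i:\langle\bar x_i,v\rangle\le0\}$, for $v\in\mathbb R^{d+1}$, of size at least $n/2$.
- **Type 2.** Sets $\{i:z_i^\top V^{-1}v\ge3/m\}$ of size at least $jm/(1024\Lambda)$, where $v=\pm z_{i_1}\pm\dots\pm z_{i_j}$ for some $j\ge1$ and $i_1,\dots,i_j\in J$.

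The confidence set $\mathcal C$ of the layer consists of all $\theta'\in B$ with the following property. On any two blocks, the empirical laws of the residuals $y_i-\langle x_i,\theta'\rangle$ are within $2\rho$ in $D_{\rm th}$.

**Algorithm 3: SupCVE.** In round $t$, set $\mathcal A=\mathcal A_t$ and visit layers $\ell=1,2,\dots$ in order. Ties are broken by a fixed rule.

1. Let $x$ maximize $\|\bar x\|_{V^{-1}}$ over $\mathcal A$.
2. If $n<(d+1)m$ or $\|\bar x\|_{V^{-1}}^2>1/m$, play $x$. Store the round in this layer with $z_t=\bar x/\max\{1,\sqrt m\,\|\bar x\|_{V^{-1}}\}$, and end the round.
3. Otherwise keep only the actions that are optimal in $\mathcal A$ for some $\theta'\in\mathcal C$ (keep all of them if $\mathcal C$ is empty). Go to the next layer.

Since $V$ only grows, $\|z_i\|_{V^{-1}}^2\le1/m$ for every stored round. After the first $(d+1)m$ rounds of a layer, each stored round multiplies $\det V$ by $1+1/m$. In total $\det V$ grows by a factor of at most $(3T^3)^{d+1}$. Hence at all times
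$$n\le Cdm\Lambda.\tag{6}$$

**Lemma 4.** *With probability at least $1-1/T$, whenever a layer has $n\ge(d+1)m$, the empirical law $\hat F_A$ of the noise on each of its blocks $A$ satisfies $D(\hat F_A,F)\le\rho$.*

*Proof.* The layer of a round is chosen before its noise is drawn. We may therefore give each layer its own i.i.d. noise sequence. The actions stored in layer $\ell$ depend only on the action sets and the noise of lower layers. Conditionally on these, the blocks of layer $\ell$ at each size $n$ are fixed, and its noise is i.i.d.

By Sauer's lemma there are at most $(n+1)^{d+1}\le e^{(d+1)\Lambda}$ blocks of type 1. Each has $|A|\rho^2/4\ge16(d+1)\Lambda$. For each $j$ there are at most $(2n)^j\le e^{j\Lambda}$ blocks of type 2. Each has $|A|\rho^2/4\ge16j\Lambda$.

By (2), the failure probability for one pair $(\ell,n)$ is at most $96T^2e^{-15\Lambda}\le T^{-3}$. There are at most $T^2$ such pairs. ∎

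**Lemma 5.** *Assume the event of Lemma 4, and consider a layer with $n\ge(d+1)m$. Then $\theta\in\mathcal C$. For each $\theta'\in\mathcal C$ there is $\mu\in\mathbb R$ such that $\delta=(\theta'-\theta,-\mu)$ satisfies*
$$\|\delta\|_V\le4\sqrt n\,\max\{1/T,\ \omega_{\rm th}(16\rho^2)\}.$$

*Proof.* The residuals of $\theta$ are the noises, so $\theta\in\mathcal C$ by the triangle inequality.

Let $\mu$ be a median of the numbers $\langle x_i,\theta'-\theta\rangle$ over $i\in J$. Put
$$\delta_i=\langle\bar x_i,\delta\rangle,\qquad u_i=\langle z_i,\delta\rangle,\qquad U=\sum_{i\in J}u_i^2 .$$
Then $u_i$ has the sign of $\delta_i$, $|u_i|\le|\delta_i|\le4$, and $\|\delta\|_V^2\le U+8T^{-2}$. Fix any finite $s>\max\{1/T,\omega_{\rm th}(16\rho^2)\}$; if there is none, the claim is trivial. It suffices to show $U\le8ns^2$. Suppose instead that $U>8ns^2$. Then $\|\delta\|_V^2\le2U$.

*Step 1 (a heavy level).* Terms with $|u_i|<2s$ contribute less than $U/2$. The others fall into at most $2\Lambda$ dyadic ranges $[\tau,2\tau)$ with $\tau\ge2s$, each with two signs. So for some $\tau\ge2s$ and some sign $\varepsilon$,
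$$\#\{i:\varepsilon u_i\ge\tau\}\ge\frac U{32\Lambda\tau^2}.\tag{7}$$

*Step 2 (a block containing that level).* Start from $v=0$. While some $i\in J$ has $|\langle z_i,\varepsilon\delta-v\rangle|>\tau/4$, add $\pm(\tau m/4)V^{-1}z_i$ to $v$, using the sign of that inner product. Each update decreases $\|\varepsilon\delta-v\|_V^2$ by at least
$$2\cdot\frac{\tau m}4\cdot\frac\tau4-\Big(\frac{\tau m}4\Big)^2\frac1m=\frac{\tau^2m}{16}.$$
So the procedure stops after $j\le32U/(\tau^2m)$ updates. By (7), $j\ge1$.

Let $A=\{i:\langle z_i,v\rangle\ge3\tau/4\}$. It contains the set in (7), so $|A|\ge jm/(1024\Lambda)$. Thus $A$ is a block of type 2. On $A$ we have $\varepsilon\delta_i\ge\varepsilon u_i\ge\tau/2\ge s$. By the choice of $\mu$, the set $\{i:\varepsilon\delta_i\le0\}$ is a block of type 1.

*Step 3 (calibration).* The residual of $\theta'$ in round $i$ is $\eta_i-\mu-\delta_i$. We can therefore name the two blocks $A^-,A^+$ and choose $a\in\mathbb R$ so that the residuals are at most $\eta_i+a$ on $A^-$ and at least $\eta_i+a+s$ on $A^+$. Let $\hat P^-,\hat P^+$ be their empirical residual laws. For a left half-line $I$,
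$$\sqrt{F(I)}-\rho\le\sqrt{\hat P^-(I+a)}\le\sqrt{\hat P^+(I+a)}+2\rho\le\sqrt{F_s(I)}+3\rho .$$
Also $F_s(I)\le F(I)$. For a right half-line the same argument applies with $(F,\hat P^-)$ and $(F_s,\hat P^+)$ exchanged. Hence $D_{\rm th}(F,F_s)\le4\rho$, which contradicts $s>\omega_{\rm th}(16\rho^2)$. ∎

**Proof of Theorem 4.** The failure of Lemma 4 contributes at most $2$ to the expected regret, so assume its event. Since $\theta\in\mathcal C$, the best action $x^*$ of a round survives every layer.

Suppose $x$ survives layer $\ell$ because it is optimal for $\theta'\in\mathcal C$. Both $\bar x$ and $\bar x^*$ have squared $V^{-1}$-norm at most $1/m$. By Lemma 5 and (6),
$$\langle x^*-x,\theta\rangle\le\langle\bar x-\bar x^*,\delta\rangle\le\frac{2\|\delta\|_V}{\sqrt m}\le C\sqrt{d\Lambda}\,\Big(\frac1T+\omega_{\rm th}(M/m)\Big),\qquad M=2^{20}\Lambda^2 .$$

Layer $\ell+1$ is used only if $d2^\ell\le T$, and it stores at most $Cd2^\ell\Lambda$ rounds. Charge these rounds to the $d2^{\ell-1}$ integers $t\in(d2^{\ell-1},d2^\ell]$, each of which satisfies $M/2^\ell\le Md/t$. The terms involving $\omega_{\rm th}$ then total at most
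$$C\Lambda^{3/2}\,\Psi_d\big(\omega_{\rm th}(M\,\cdot)\big)\le C\Lambda^{7/2}\,\Psi_d(\omega_{\rm th}),$$
by (1).

Layer 1 contributes at most $C\Lambda\min\{d,T\}$. The $1/T$ terms contribute at most $C\sqrt{d\Lambda}$, and they arise only if $d\le T$. Both are absorbed because $\Psi_d(\omega_{\rm th})\ge\min\{d,T\}$. The bound for log-concave densities follows from Lemma 3(c) and (1). ∎
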